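# The Representation Cost of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian neural network with one hidden layer of width $N$, a mixture of $L$ fully factorized weight distributions learns the posterior mean at a single scale, $\log L=\Theta(\sqrt N)$. We determine what becomes of this scale with $D$ hidden layers, for Gaussian priors, fixed data, convex likelihood energies and odd sigmoidal activations such as tanh. The scale splits. The first improvement over the prior costs $\log L=\Theta(N^{2/3})$ at $D=2$, $\Theta(N^{3/4})$ at $D=3$, and $\Theta(N)$ at every $D\ge4$. Thus the exponents $1/2,2/3,3/4$ are followed by $1$ rather than $4/5$. Approaching the variational value of the best mean shift costs $\Theta(N^{3/2})$ at $D=2$. At $D\ge3$ there are infinitely many scales: each fixed tolerance has an exponent below $2$, but the exponent tends to $2$ as the tolerance shrinks. The factors are arbitrary throughout.

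## 1 Introduction

Mean-field variational inference treats the weights of a neural network as independent. Mixing $L$ such products restores some dependence through a shared label (Jaakkola & Jordan, 1998). Depth has been proposed as another remedy, because deep factorized networks express richer predictions than shallow ones (Farquhar et al., 2020; Foong et al., 2020). Expressiveness does not settle what the variational objective selects, however. With an odd activation, the optimal Gaussian mean-field predictive returns to the prior as width grows, at every depth (Coker et al., 2022).

Anonymous (2026) measures how much mixing undoes this collapse with one hidden layer. Every objective value strictly between that of the best product and that of the best mean shift costs $\log L=\Theta(\sqrt N)$. Greater depth is left open there. Zhang & Randrianarisoa (2026) also find a square-root threshold for the mean, in shallow linear networks that are tempered rather than mixed.

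For $D$ hidden layers, the closest estimates we know concern one Gaussian product at divergence $\mathrm{KL}$ from the prior (Coker et al., 2022). Its mean is $O(N^{-1/2}\mathrm{KL}^{(D+1)/2})$ for $\mathrm{KL}\ge1$, and the sharp order in linear networks is $N^{-D/2}\mathrm{KL}^{(D+1)/2}$. A mixture component can afford a divergence of about $\log L$. The first estimate is therefore informative only up to $\log L\approx N^{1/(D+1)}$, while the second suggests a threshold $N^{D/(D+1)}$.

We ask whether starting to learn the mean and finishing that task have the same cost in a deep network. Consider a tanh network and one input with limiting prior variance $K$. Observe the label $\sqrt K$ with noise variance $K$, so that the limiting regression problem is the same at every depth. The prior has objective $1$. Shifting it to the posterior mean gives $3/4$. Table 1 lists the cost of each end of this interval.

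**Table 1: Minimum log component count, for small fixed $\epsilon$.** The column $D=1$ is due to Anonymous (2026).

| Target objective | $D=1$ | $D=2$ | $D=3$ | $D\ge4$ |
|---|---|---|---|---|
| Prior value $-\,\epsilon$ | $N^{1/2}$ | $N^{2/3}$ | $N^{3/4}$ | $N$ |
| Best mean shift $+\,\epsilon$ | $N^{1/2}$ | $N^{3/2}$ | exponent $\uparrow2$ as $\epsilon\downarrow0$ | exponent $\uparrow2$ as $\epsilon\downarrow0$ |

The suggested exponent $D/(D+1)$ fails in the first row from four hidden layers on, and in the second row from two. Both failures have one cause. Components far from the prior must average to a distribution near it. Certain statistics have nearly nonnegative mean in all the relevant components, so their deviations cannot cancel.

## 2 Deep networks and scalar-factorized mixtures

Fix $D\ge2$. The weights are $W_1\in\mathbb R^{N\times d_0}$, $W_2,\dots,W_D\in\mathbb R^{N\times N}$ and $a\in\mathbb R^N$. The prior $U_N$ makes their entries independent standard normals. The network is

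$$x_1(h)=\varphi(W_1h),\qquad x_l(h)=\varphi\big(N^{-1/2}W_lx_{l-1}(h)\big),\qquad F_N(h)=N^{-1/2}a^Tx_D(h).\tag{1}$$

The activation is odd, nondecreasing, nonzero and $C^2$, with $|\varphi|\le1$ and bounded $\varphi',\varphi''$.

The fixed inputs $h_1,\dots,h_s$ are the columns of $H$. Write $X_l\in\mathbb R^{N\times s}$ for their activations, $\widehat K_l=X_l^TX_l/N$, and $F\in\mathbb R^s$ for their outputs. For a covariance matrix $\Sigma$, let $\Phi(\Sigma)=\mathbb E\,\varphi(\zeta)\varphi(\zeta)^T$ with $\zeta\sim\mathcal N(0,\Sigma)$. The limiting kernels are $K_0=H^TH$ and $K_l=\Phi(K_{l-1})$ (Lee et al., 2018). Put $K=K_D$ and $\Gamma\sim\mathcal N(0,K)$.

We assume $K_1\succ0$, which holds for example when the inputs are linearly independent. A nondegenerate Gaussian has full support, so all later kernels are then positive definite too.

The likelihood energy $V:\mathbb R^s\to[0,\infty)$ is convex and $C^1$, with at most quadratic growth. The negative evidence lower bound is

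$$G_N(Q)=D_{\rm KL}(Q\|U_N)+\mathbb E_QV(F).\tag{2}$$

Following Anonymous (2026), $\mathcal S_{N,L}$ denotes the mixtures of at most $L$ distributions, each a product over all individual weights. No form is imposed on the factors. Let $L_N^*(t)$ be the least $L$ for which some $Q\in\mathcal S_{N,L}$ has $G_N(Q)\le t$.

With $\bar V(v)=\mathbb EV(\Gamma+v)$, the two reference values of that paper become

$$J_S=\bar V(0),\qquad J_B=\min_v\big\{\tfrac12v^TK^{-1}v+\bar V(v)\big\}.\tag{3}$$

The first is the limiting objective of the prior. The second allows any mean shift and keeps the prior fluctuations. In Gaussian regression its minimizer $v_*$ is the Gaussian-process posterior mean. We assume $v_*\ne0$, or equivalently $\nabla\bar V(0)\neq0$, and write

$$\lambda=K^{-1}v_*=-\nabla\bar V(v_*),\qquad A=\lambda^TK\lambda .$$

## 3 The first improvement over the prior

Set $\alpha_2=2/3$, $\alpha_3=3/4$, and $\alpha_D=1$ for $D\ge4$.

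**Theorem 1** (Onset of mean learning)**.**

*(a) Suppose $\log L_N=o(N^{\alpha_D})$. Every sequence $Q_N\in\mathcal S_{N,L_N}$ with bounded prior KL has $\mathbb E_{Q_N}F_N(h)\to0$ at each fixed $h$. Moreover $\inf_{\mathcal S_{N,L_N}}G_N\to J_S$, and $G_N(Q_N)\le J_S+o(1)$ implies $D_{\rm KL}(Q_N\|U_N)\to0$.*

*(b) For all sufficiently small fixed $\epsilon>0$, $\ \log L_N^*(J_S-\epsilon)=\Theta(N^{\alpha_D})$.*

**Why the fourth layer differs.** Let $\omega$ be a component's mean of a square weight matrix $W$, and let $x$ be the activations entering $W$. The statistic $N^{-1}\sum_i\sum_{j\ne k}W_{ij}W_{ik}x_jx_k$ has prior fluctuations of order $\sqrt N$. Its mean within a component is a square, up to a diagonal term. Bounded prior KL therefore forces

$$N^{-1}\mathbb E\|\omega x\|^2\le C\big(\sqrt N+N^{-1}\log L\big).\tag{4}$$

When $\log L\le N$, the mean signal leaving the second layer thus has norm $O(N^{1/4})$. So does the mean readout after passing backward through $W_D$. At $D=3$ these two vectors meet directly, and their normalized inner product can just reach order one. At $D\ge4$ another matrix separates them and contributes a factor $O(\sqrt{\log L/N})$ (Appendix B.1).

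**How a chain of spikes attains the bound.** We add a weak rank-one perturbation to each square matrix, with the output direction of one serving as the input direction of the next. The chain carries a mean from the first layer to the readout. The second-moment method for spiked matrices (Montanari et al., 2015; Perry et al., 2018) shows that its prior KL stays bounded (Appendix B.2).

## 4 Approaching the best mean shift

No sequence of mixtures with $\log L=o(N^2)$ has limiting objective below $J_B$ (Lemma 10). The next two results give the cost of approaching this value.

**Theorem 2** (Two hidden layers)**.** *Let $D=2$. For every fixed $\epsilon>0$, $\log L_N^*(J_B+\epsilon)=O(N^{3/2})$. For all sufficiently small fixed $\epsilon>0$, $\log L_N^*(J_B+\epsilon)=\Theta(N^{3/2})$.*

**Theorem 3** (Infinitely many scales)**.** *Let $D\ge3$.*

*(a) For every $\epsilon>0$ there is $\delta>0$ such that $\log L_N^*(J_B+\epsilon)\le N^{2-\delta}$ for all large $N$.*

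*(b) For every $\delta>0$ there is $\epsilon>0$ such that $\log L_N^*(J_B+\epsilon)\ge N^{2-\delta}$ for all large $N$.*

Alternating the two parts gives an infinite sequence of objective values, each requiring a polynomially larger $\log L$ than the one before.

**The obstruction.** An optimal shift must correlate each readout weight $a_i$ with the nonlinear part of its neuron's response. It must do so without changing the distribution of the preactivation $z_i$ at order $N^{-1/2}$. We test both requirements with the nonnegative function

$$\sin^{2k}(tz_i)\,\{2\pm\operatorname{sign}(a_i)\sin(tz_i)\}.$$

We replace each complex exponential in it by the product used in the central limit theorem of McLeish (1974). The resulting statistic is multilinear and has prior mean zero. For suitable $t$ and sign, the optimal shift gives it a negative mean, whereas a small mixture cannot. With three or more hidden layers, increasing $k$ extends this obstruction to every exponent below $2$ (Appendix C).

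**The constructions.** At $D=2$ the label describes the first layer and about $\sqrt N$ neurons of the second. This adapts the sparse construction of Anonymous (2026). We select one neuron per block, as in covert pulse-position modulation (Bloch & Guha, 2017).

At $D\ge3$ the label consists of a few copies of the hidden weights, each very weakly correlated with the true ones. Polynomial extrapolation to correlation one estimates the last-layer features with small bias, and the readout is shifted along this estimate. The device resembles simulation-extrapolation for measurement error (Cook & Stefanski, 1994). Appendix D gives both constructions.

## 5 Conclusion

The single square-root scale for mean learning is special to one hidden layer. With more layers, the cost of a first improvement saturates at $\log L=\Theta(N)$, while the cost of a nearly optimal shift approaches the number of weights in exponent. These results count components and do not bound running time. We have not determined the exponent at each fixed tolerance in Theorem 3. The proofs use oddness and boundedness, so they do not cover ReLU.

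## Supporting material

| Result | Proof |
|---|---|
| Shared estimates, including (4) | Appendix A |
| Theorem 1 | Appendix B |
| Lower bounds in Theorems 2 and 3 | Appendix C |
| Upper bounds in Theorems 2 and 3 | Appendix D |

Constants $C$ never depend on $N$. Every statement about sequences also holds along subsequences of widths.

## A Estimates at bounded prior KL

### A.1 Entropy, coupling and kernel concentration

Suppose $D_{\rm KL}(Q\|U_N)\le C_0$ for a sequence $Q=Q_N$. Since $V\ge0$, any bounded objective implies such a bound. We use the entropy inequality

$$\mathbb E_QT\le D_{\rm KL}(Q\|U_N)+\log\mathbb E_Ue^T.\tag{5}$$

Taking $T=\mathbf 1_E\log(1/U_N(E))$ shows that convergence in probability transfers from $U_N$ to $Q_N$. Taking a small multiple of a square shows that variables which are uniformly sub-Gaussian under $U_N$ are bounded in $L^2(Q_N)$. This applies to $F_N(h)$, which under the prior is conditionally Gaussian with variance at most one.

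Now let $Q\in\mathcal S_{N,L_N}$ have label $J$. Write $\mathbb E_J$ for expectation given $J$, and $d_J$ for that component's prior KL. The chain rule gives

$$\mathbb E\,d_J\le C_0+\log L_N=:I_N.\tag{6}$$

Talagrand's (1996) inequality states that a law $\mu$ on $\mathbb R$ can be coupled to $\mathcal N(0,1)$ with mean squared distance at most $2D_{\rm KL}(\mu\|\mathcal N(0,1))$. Apply it independently to each weight, given $J$. Then

$$W_l=W_l^0+\omega_l+\Xi_l,\qquad \|\omega_l\|_F^2+\mathbb E_J\|\Xi_l\|_F^2\le2d_J.\tag{7}$$

Here $\omega_l=\mathbb E_JW_l$. Given $J$, the matrix $W_l^0$ is standard Gaussian and $\Xi_l$ has independent centered entries. The readout has the same decomposition. The symbols $O_P$ and $o_P$ refer to the joint law of the label and these variables.

Call two prior networks *$\rho$-correlated* if their corresponding weights form independent Gaussian pairs with correlation $\rho\in[0,1]$.

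**Lemma 4** (Kernel concentration)**.** *For $\rho$-correlated networks, $N^{-1}[X_l,X_l']^T[X_l,X_l']$ differs from a deterministic matrix $\mathbf K_l(\rho)$ by entries of sub-Gaussian norm at most $C/\sqrt N$, uniformly in $\rho$. The matrix $\mathbf K_l(\rho)$ is continuous in $\rho$. Its diagonal blocks equal $K_l$, and at $\rho=1$ all four blocks do.*

*Proof.* Gaussian interpolation shows that $\Phi$ is Lipschitz on covariance matrices, since $\varphi(z)\varphi(z')$ has bounded Hessian. Let $\Pi_\rho$ multiply the off-diagonal blocks by $\rho$. Define $\mathbf K_l=\Phi(\Pi_\rho\mathbf K_{l-1})$, starting from four blocks $K_0$.

Given the lower layers, the rows of $[X_l,X_l']$ are iid and bounded. Their second-moment matrix is $\Phi\circ\Pi_\rho$ applied to the previous Gram matrix. Hoeffding's inequality and induction finish the proof. □

In particular $G_N(U_N)\to J_S$, and $\widehat K_l\to K_l$ in probability under any sequence with bounded prior KL.

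### A.2 Squares cannot cancel

**Lemma 5** (Mean preactivations)**.** *Let $l\ge2$, and let $x\in[-1,1]^N$ be a function of the weights outside $W_l$. Then $N^{-1}\mathbb E\|\omega_lx\|^2\le C(\sqrt N+I_N/N)$. The same holds for $\omega_l^T$.*

*Proof.* Let $P$ be $xx^T/N$ with its diagonal set to zero, and let $T=\operatorname{tr}(W_lPW_l^T)$. Given $J$, the entries of $W_l$ are independent of each other and of $x$. Hence

$$\mathbb E_QT=N^{-1}\mathbb E\Big[\|\omega_lx\|^2-\sum_{i,j}\omega_{l,ij}^2x_j^2\Big]\ge N^{-1}\mathbb E\|\omega_lx\|^2-2I_N/N .$$

The eigenvalues $\beta_j$ of $P$ satisfy $\sum\beta_j=0$ and $\sum\beta_j^2\le1$. For $0<t\le1/4$,

$$\log\mathbb E_U[e^{tT}\mid x]=-\tfrac N2\sum_j\log(1-2t\beta_j)\le2Nt^2.$$

With $t=N^{-1/2}$, inequality (5) gives $\mathbb E_QT\le(C_0+2)\sqrt N$. Transposing $W_l$ proves the last claim. □

Fix an input $h$ and define

$$\bar x_l=\mathbb E[x_l\mid J,W_1,\dots,W_{l-1}],\qquad M_l=\|\mathbb E_Jx_lx_l^T\|_{\rm op},\qquad e_l=N^{-1}\mathbb E_J\|\omega_lx_{l-1}\|^2 .$$

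For $l\ge2$, the Lipschitz property and (7) give

$$\mathbb E_J\big\|x_l-\varphi(N^{-1/2}W_l^0x_{l-1})\big\|^2\le C(e_l+d_J/N).\tag{8}$$

Condition on $J$ and the lower layers. The subtracted vector has mean zero because $\varphi$ is odd, so (8) also bounds $\mathbb E_J\|\bar x_l\|^2$. Similarly $\|\bar x_1\|^2\le Cd_J$. Under the same conditioning, the coordinates of $x_l$ are independent with variances at most one, so $M_l\le1+\mathbb E_J\|\bar x_l\|^2$. Thus

$$M_1\le1+Cd_J,\qquad M_l\le1+C(e_l+d_J/N),\qquad e_l\le2d_JM_{l-1}/N.\tag{9}$$

Lemma 5 also gives

$$\mathbb E\,e_l+\mathbb E\|\bar x_l\|^2\le C(\sqrt N+I_N/N),\qquad l\ge2.\tag{10}$$

### A.3 The prior fluctuation persists

The next lemma plays the role of the convolution closure in Anonymous (2026, Lemma 5).

**Lemma 6** (Residual fluctuation)**.** *If $\log L_N=o(N^2)$ and $\mathbb E_QF\to v$, then $\liminf\mathbb E_QV(F)\ge\bar V(v)$.*

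*Proof.* Let $\mathcal F=\sigma(J,a,W_1,\dots,W_{D-1})$ and $\bar F=\mathbb E[F\mid\mathcal F]$. Let $Y_i$ be row $i$ of $\varphi(N^{-1/2}W_D^0X_{D-1})$, and put $F^0=N^{-1/2}\sum_ia_iY_i$.

Given $\mathcal F$, the $Y_i$ are iid, bounded and centered, with covariance $\Phi(\widehat K_{D-1})\to K$. The limits $N^{-1}\sum a_i^2\to1$ and $N^{-1}\sum a_i^4\to3$ transfer from the prior. By Lyapunov's theorem, the conditional characteristic function of $F^0$ converges in probability to that of $\Gamma$.

Let $\delta_i\le4s$ be the conditional mean squared distance from $Y_i$ to row $i$ of $X_D$. Equations (8) and (10) give $N^{-1}\sum_i\mathbb E\delta_i\to0$. The rows are conditionally independent, so

$$\mathbb E\big[\|F-\bar F-F^0\|^2\mid\mathcal F\big]\le N^{-1}\sum_ia_i^2\delta_i=o_P(1)$$

by Cauchy–Schwarz.

The variable $\bar F$ is $\mathcal F$-measurable and bounded in $L^2$. Every subsequential limit of $F$ is therefore $\Gamma+\bar F_\infty$, with independent summands and $\mathbb E\bar F_\infty=v$. Since $V\ge0$ is continuous and convex, the portmanteau theorem and Jensen's inequality give the claim. □

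### A.4 From continuous labels to finite mixtures

Identify a distribution with its density $q$ relative to $U_N$, and take $L^p$ norms under $U_N$. On any ball of $L^2$,

$$|G_N(q)-G_N(q')|\le C\|q-q'\|_2^{1/2}.\tag{11}$$

Indeed $\|V(F)\|_2$ is bounded, and Cauchy–Schwarz applied to $\int_y^x(1+\log t)\,dt$ gives $|x\log x-y\log y|\le C|x-y|^{1/2}(1+x+y)$.

**Lemma 7** (Sampling components)**.** *Let $q=\mathbb E_\xi q_\xi$ be a mixture of scalar products with $\|q\|_2\le C$ and $\mathbb E\|q_\xi\|_2^2\le e^{n}$. Some $Q\in\mathcal S_{N,L}$ with $L=\lceil Ne^n\rceil$ has $G_N(Q)=G_N(q)+o(1)$.*

*Proof.* This is Maurey's sampling argument (see Barron, 1993). The average of $L$ independent draws of $q_\xi$ has expected squared $L^2$ distance at most $e^n/L\le1/N$ from $q$. Choose a realization within this bound and apply (11). □

## B Proof of Theorem 1

### B.1 Confinement below the threshold

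Assume $\log L_N=o(N^{\alpha_D})$ and bounded prior KL. By (6), $d_J=o_P(N^{\alpha_D})$, and in particular $d_J=o_P(N)$. Fix $h$.

**Two or three hidden layers.** Iterating (9) gives $M_D=O_P(1+d_J^D/N^{D-1})$. Given $J$, the readout is independent of $x_D$, so

$$|\mathbb E_JF_N(h)|^2\le\frac{2d_JM_D}{N}=O_P\Big(\frac{d_J}N+\frac{d_J^{D+1}}{N^D}\Big)=o_P(1).$$

The conditional means are bounded in $L^2$. Hence $\mathbb E_QF_N(h)\to0$.

**Four or more hidden layers.** Equations (9) and (10) give $M_2=O_P(\sqrt N)$. Then (9) gives $e_l=o_P(\sqrt N)$ and $M_l=o_P(\sqrt N)$ for $l\ge3$. This covers both $e_D$ and $M_{D-1}$.

Clip the readout entries to $[-R,R]$. Call the result $a^R$ and the corresponding output $F^R$. Put $\bar a=\mathbb E_Ja^R$. Clipping is odd and 1-Lipschitz, so the coupling gives $\|\bar a\|^2\le2d_J$. Jensen's inequality and the transposed form of Lemma 5 give, for fixed $R$,

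$$N^{-1/2}\|\omega_D^T\bar a\|=O_P(N^{1/4}).$$

Write $x=x_{D-1}$, $\mu=N^{-1/2}\omega_Dx$ and $\sigma_i^2=N^{-1}\sum_j\mathbb E_J\Xi_{D,ij}^2$. Remove $\Xi_D$ by the Lipschitz bound, then expand in $\mu_i$:

$$|\bar x_{D,i}-c(x)\mu_i|\le C(\mu_i^2+\sigma_i).$$

Here $c(x)$ is the mean of $\varphi'$ under $\mathcal N(0,\|x\|^2/N)$. It is bounded and does not depend on $i$. Since $\sum\sigma_i^2\le2d_J/N$,

$$|\mathbb E_JF^R|\le\frac C{\sqrt N}\Big\{\frac{\|\omega_D^T\bar a\|}{\sqrt N}M_{D-1}^{1/2}+Re_D+\frac{d_J}{\sqrt N}\Big\}=o_P(1).$$

The variable $F^R$ is uniformly sub-Gaussian under the prior, so again $\mathbb E_QF^R\to0$.

To remove the clipping, put $\tau_R=\mathbb E_U[(a_1-a_1^R)^2e^{|a_1|}]$, which tends to zero as $R\to\infty$. Conditioning on $x_D$ gives $\log\mathbb E_Ue^{t(F_N(h)-F^R)}\le t^2\tau_R$ for $|t|\le\sqrt N$. By (5),

$$\limsup_N|\mathbb E_QF_N(h)|\le\inf_{t>0}(C_0/t+t\tau_R)=2\sqrt{C_0\tau_R}.$$

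Let $R\to\infty$.

**The objective.** In both cases Lemma 6 gives $G_N(Q_N)\ge D_{\rm KL}(Q_N\|U_N)+J_S-o(1)$. The prior is admissible and has objective $J_S+o(1)$. This proves (a). It also proves the lower bound in (b), because a subsequence with $\log L_N^*(J_S-\epsilon)=o(N^{\alpha_D})$ would contradict (a).

### B.2 A chain of spikes

For $l\ge2$, let $\Lambda_l=\operatorname{diag}\mathbb E\varphi'(\zeta)$ with $\zeta\sim\mathcal N(0,K_{l-1})$. Its diagonal entries are positive. Put $\Lambda=\Lambda_D\cdots\Lambda_2$ and $\gamma=-\nabla\bar V(0)\ne0$.

The continuous odd function $b\mapsto\gamma^T\Lambda\varphi(H^Tb)$ is nonzero because $K_1\succ0$. It is therefore positive on some bounded open rectangle $\mathcal R$. For standard Gaussian $b$, the vector $w=\mathbb E[\mathbf 1_{\mathcal R}(b)\varphi(H^Tb)]$ satisfies $\gamma^T\Lambda w>0$.

**Construction.** Take $n=\lfloor N^{2/3}\rfloor$ if $D=2$, and $n=\lfloor N^{3/4}\rfloor$ otherwise. Fix $n$ disjoint blocks of $m=\lfloor N/n\rfloor$ indices. Form independent sets $S_1,S_D$ by choosing one uniform index from each block. Draw $a$ and the rows $b_j$ of $W_1$ from the prior, and set

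$$u_{1,j}=\sqrt m\,\mathbf 1_{\{j\in S_1\}}\mathbf 1_{\mathcal R}(b_j),\qquad u_{D,i}=\sqrt m\,\mathbf 1_{\{i\in S_D\}}\operatorname{sign}a_i .$$

For $1<l<D$, let $u_l$ consist of independent uniform signs. Every $u_l$ has squared norm at most $N$. With independent standard Gaussian matrices $W_l^0$ and a small constant $\tau>0$, put

$$W_l=W_l^0+\frac{\kappa_l}{\sqrt N}u_lu_{l-1}^T,\qquad \kappa_2=\kappa_D=\tau\sqrt{n/N},\qquad\kappa_l=\tau\quad(2<l<D).$$

Let $q$ be the density of the resulting weights.

**Component cost.** The faces of $\mathcal R$ cut $\mathbb R^{d_0}$ into $3^{d_0}$ rectangles. Let $\xi$ record $S_1$, $S_D$, the middle vectors $u_l$, the signs of $a$ on $S_D$, and the rectangle containing $b_j$ for each $j\in S_1$. Given $\xi$, all scalar weights are independent, and

$$\log\|q_\xi\|_2^2\le Cn+N\sum_l\kappa_l^2=O(N^{\alpha_D}).\tag{12}$$

**Second moment.** The likelihood ratios of two Gaussian shifts $\mu,\mu'$ have inner product $e^{\langle\mu,\mu'\rangle}$. For copies $u,u'$ that are independent given $(W_1,a)$, this gives

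$$\|q\|_2^2=\mathbb E\exp\Big(\sum_{l=2}^D\frac{\kappa_l^2}N\langle u_l,u_l'\rangle\langle u_{l-1},u_{l-1}'\rangle\Big).$$

For $l\in\{1,D\}$ we have $0\le\langle u_l,u_l'\rangle\le mk_l$, where $k_l=|S_l\cap S_l'|\sim\operatorname{Bin}(n,1/m)$. For these two layers, put $t_l=k_l/\sqrt n$ if $D=2$ and $t_l=k_l/\sqrt N$ otherwise. For the middle layers, put $t_l=|\langle u_l,u_l'\rangle|/\sqrt N$. Since $mn\le N$, the exponent is at most

$$\tau^2\sum_{l=2}^Dt_lt_{l-1}\le\tau^2\sum_{l=1}^Dt_l^2 .$$

The $t_l$ are independent, and the choice of $n$ keeps their means bounded. Hoeffding's inequality makes them uniformly sub-Gaussian. Hence $\sup_N\|q\|_2<\infty$ for small $\tau$. In particular the prior KL is bounded, and $\widehat K_l\to K_l$ in probability under $q$.

**Output law.** Put $\nu_l=X_l^Tu_l/N$. Row $i$ of the preactivation in layer $l\ge2$ is $Z_i^0+\kappa_lu_{l,i}\nu_{l-1}$. Given $a$, all the vectors $u$ and the lower layers, the $Z_i^0$ are iid $\mathcal N(0,\widehat K_{l-1})$. The law of large numbers gives $\nu_1=\sqrt{n/N}\,(w+o_P(1))$. For $1<l<D$, Taylor expansion gives

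$$\nu_l=O_P(N^{-1/2})+\kappa_l(\Lambda_l+o_P(1))\nu_{l-1}+O(\kappa_l^2\|\nu_{l-1}\|^2).$$

When $D\ge3$, the vector $\kappa_2\nu_1$ has order $N^{-1/4}$, so both error terms are negligible. At every depth we obtain

$$\frac n{\sqrt N}\,\nu_{D-1}\to\tau^{D-2}\Lambda_{D-1}\cdots\Lambda_2w$$

in probability, with an empty product when $D=2$. Expanding the last layer gives

$$F=\frac1{\sqrt N}\sum_ia_i\varphi(Z_i^0)+\frac{\kappa_D\sqrt m}{\sqrt N}\sum_{i\in S_D}|a_i|\operatorname{diag}\varphi'(Z_i^0)\,\nu_{D-1}+O_P\Big(\frac n{\sqrt N}\|\nu_{D-1}\|^2\Big).$$

The first term converges in law to $\Gamma$, the last vanishes, and $\kappa_D\sqrt m\to\tau$. Thus

$$F\Rightarrow\Gamma+v_\tau,\qquad v_\tau=\tau^{D-1}\sqrt{2/\pi}\,\Lambda w.$$

The bound on $\|q\|_2$ makes $V(F)$ uniformly integrable. Since $\gamma^T\Lambda w>0$, a small fixed $\tau$ gives $\mathbb E_qV(F)\to\bar V(v_\tau)=J_S-c$ with $c>0$.

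**Improving the objective.** Mix with the prior to form $1-\eta+\eta q$. Its prior KL is at most its $\chi^2$ divergence $\eta^2\|q-1\|_2^2$. Its objective is therefore at most $J_S-\eta c+C\eta^2+o(1)$. Fix a small $\eta$ and apply Lemma 7 with (12). This proves the upper bound in (b). □

## C Obstructions to the best mean shift

### C.1 A nearly nonnegative multilinear statistic

For a real trigonometric polynomial $p(z)=\sum_uc_ue^{\mathrm iuz}$, define

$$\widetilde p(y)=\sum_uc_u\prod_{j=1}^N(1+\mathrm iuy_j).$$

This function is real and affine in each $y_j$. On $\|y\|\le1$ it is bounded uniformly in $N$. For an integer $k\ge1$, $t>0$ and $\sigma\in[-1,1]$, put

$$p_\sigma(z)=\sin^{2k}(tz)\{2+\sigma\sin(tz)\}.$$

**Lemma 8** (Approximate positivity)**.** *If $\|y\|\le1$, then $\widetilde p_\sigma(y)\ge-C_{k,t}\|y\|^{2k}$.*

*Proof.* Put $z=\sum y_j$ and $r=\|y\|$. We have $\widetilde p_\sigma(0)=0$, and boundedness handles $r$ above any fixed constant. So assume $0<(2k+1)tr\le1/2$.

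The inequality $|(1+w)e^{-w}|\le e^{|w|^2/2}$ holds for complex $w$. The entire function

$$\prod_j(1+\mathrm iuy_j)e^{-\mathrm iuy_j}=\sum_{n\ge0}E_nu^n$$

therefore has modulus at most $e^{|u|^2r^2/2}$. We have $E_0=1$, and Cauchy's estimate on $|u|=1/r$ gives $|E_n|\le2r^n$. All frequencies of $p_\sigma$ satisfy $|u|\le(2k+1)t$. Hence

$$\widetilde p_\sigma(y)=p_\sigma(z)+\sum_{n=1}^{2k-1}E_n(-\mathrm i)^np_\sigma^{(n)}(z)+O(r^{2k}).$$

With $S=|\sin tz|$, we have $p_\sigma(z)\ge S^{2k}$ and $|p_\sigma^{(n)}(z)|\le CS^{2k-n}$. Young's inequality bounds each term of the sum in modulus by $S^{2k}/(2k)+Cr^{2k}$. □

Write $g(z)=\lambda^T\varphi(z)$ for $z\in\mathbb R^s$, and let $Z_i$ be row $i$ of the last preactivation. Then $\lambda^TF=N^{-1/2}\sum_ia_ig(Z_i)$. For $\zeta\sim\mathcal N(0,K_{D-1})$, Gaussian integration by parts gives $\mathbb E[g(\zeta)\zeta]=K_{D-1}\Lambda_D\lambda\ne0$. Relabel the inputs so that its first coordinate is nonzero.

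With $x=x_{D-1}(h_1)$ and a sign $\varsigma$ to be chosen, define

$$y_{ij}=N^{-1/2}\operatorname{sign}(W_{D,ij})\,x_j,\qquad f_i=\widetilde p_{\varsigma\operatorname{sign}a_i}(y_i),\qquad T=N^{-1/2}\sum_if_i .$$

Under the prior and given $X_{D-1}$, the $f_i$ are iid and bounded by a constant $B$. They are centered by multilinearity. Thus $T$ is uniformly sub-Gaussian under the prior.

**Lemma 9** (Correlation with the optimal shift)**.** *For each $k$ there are $t$, $\varsigma$ and $b_*>0$ such that $\mathbb E_U[f_1a_1g(Z_1)\mid X_{D-1}]\to-b_*$ in prior probability.*

*Proof.* It suffices to treat deterministic $X_{D-1}$ with $\widehat K_{D-1}\to K_{D-1}$. Put $\beta^2=(K_{D-1})_{11}$. By Lyapunov's theorem, $(Z_1,\sum_jy_{1j})$ converges in law to a jointly Gaussian pair $(\zeta,\beta Y)$. Here $Y$ is standard normal, and $\operatorname{Cov}(\zeta,\beta Y)$ is $\sqrt{2/\pi}$ times the first column of $K_{D-1}$. Also

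$$\prod_j(1+\mathrm iuy_{1j})=\exp\Big(\mathrm iu\sum_jy_{1j}+u^2\beta^2/2+o(1)\Big).$$

Only the part of $f_1$ that is odd in $a_1$ contributes. Expand the limiting exponential in Hermite polynomials, and write $\sin^{2k+1}z=\sum_n\gamma_nz^n$. The expectation converges to

$$\varsigma\sqrt{2/\pi}\,\sum_n\gamma_n(\beta t)^n\,\mathbb E[g(\zeta)\mathrm{He}_n(Y)].\tag{13}$$

This power series is entire, since $|\gamma_n|\le(2k+1)^n/n!$ and the expectations are $O(\sqrt{n!})$.

Comparison with $\sinh^{2k+1}$ shows that $\gamma_n\ne0$ for every odd $n\ge2k+1$. The function $\mathbb E[g(\zeta)\mid Y]$ is bounded and odd in $Y$. It is nonzero because our choice of $h_1$ gives $\mathbb E[g(\zeta)Y]\ne0$. It is therefore not a polynomial, and infinitely many of its odd Hermite coefficients are nonzero. Hence (13) is nonzero for some $t>0$. Choose $\varsigma$ to make it negative. □

### C.2 From the statistic to an objective gap

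Fix these choices and put $\epsilon_k=b_*^2/(2B^2)$.

**Lemma 10** (Objective gap)**.** *Let $Q_N\in\mathcal S_{N,L_N}$ have bounded prior KL and $\log L_N=o(N^2)$. Then $\liminf G_N(Q_N)\ge J_B$. If also $\liminf\mathbb E_QT\ge0$, then $\liminf G_N(Q_N)\ge J_B+\epsilon_k$.*

*Proof.* Pass to a subsequence that attains the lower limit and has $\mathbb E_QF\to v$. Lemma 6 and convexity give

$$\liminf\mathbb E_QV(F)\ge\bar V(v_*)-\lambda^T(v-v_*)=J_B+A/2-\lambda^Tv.$$

Fix $\eta\ge0$. Under the prior and given $X_{D-1}$, the variable $\lambda^TF+\eta T$ is a normalized sum of iid centered, uniformly sub-Gaussian terms. The logarithm of its conditional exponential moment is half its conditional variance plus $O(N^{-1/2})$. Lemma 9 and bounded convergence give

$$\limsup\log\mathbb E_Ue^{\lambda^TF+\eta T}\le A/2-\eta b_*+\eta^2B^2/2.$$

Use this in (5) and add the energy bound:

$$\liminf G_N(Q_N)\ge J_B+\eta\liminf\mathbb E_QT+\eta b_*-\eta^2B^2/2.$$

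Take $\eta=0$ for the first claim and $\eta=b_*/B^2$ for the second. □

### C.3 The lower bounds in Theorems 2 and 3

Let $Q_N\in\mathcal S_{N,L_N}$ have bounded prior KL. Condition on $\mathcal H=\sigma(J,W_1,\dots,W_{D-2})$, which is just $\sigma(J)$ when $D=2$. The coordinates of $x$, the entries of $W_D$ and those of $a$ are then all independent. Multilinearity and Lemma 8 give

$$\mathbb E[T\mid\mathcal H]\ge-\frac C{\sqrt N}\sum_i\|\bar y_i\|^{2k},\qquad\bar y_{ij}=N^{-1/2}\,\mathbb E_J[\operatorname{sign}W_{D,ij}]\,\bar x_{D-1,j}.\tag{14}$$

**Two hidden layers.** Take $k=1$. Pinsker's inequality gives $\sum_{i,j}(\mathbb E_J\operatorname{sign}W_{D,ij})^2\le2d_J$. Hence $\mathbb E_QT\ge-CI_N/N^{3/2}$. By Lemma 10, $\log L_N=o(N^{3/2})$ forces $\liminf G_N(Q_N)\ge J_B+\epsilon_1$. This proves the lower bound in Theorem 2 for every $\epsilon<\epsilon_1$.

**Three or more hidden layers.** We may assume $\delta\le1/2$. Suppose $\log L_N\le N^{2-\delta}$ along a subsequence. Now $D-1\ge2$, so (10) applies and gives

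$$\max_i\|\bar y_i\|^2\le\|\bar x_{D-1}\|^2/N=O_P(N^{-\delta}).$$

Choose $k>1/(2\delta)$. By (14), the negative part of $\mathbb E[T\mid\mathcal H]$ is $O_P(N^{1/2-k\delta})=o_P(1)$. It is bounded in $L^2$, so $\liminf\mathbb E_QT\ge0$. Lemma 10 excludes $G_N(Q_N)\le J_B+\epsilon$ along this subsequence whenever $\epsilon<\epsilon_k$. This proves Theorem 3(b). □

## D Attaining the best mean shift

Keep the hidden weights at their prior and draw $a\sim\mathcal N(X_D\lambda/\sqrt N,I)$. This distribution has density

$$r_N=\exp\big(\lambda^TF-\tfrac12\lambda^T\widehat K_D\lambda\big),$$

which is bounded in $L^4$. Its prior KL is $\frac12\mathbb E\lambda^T\widehat K_D\lambda$, and its output is conditionally $\mathcal N(\widehat K_D\lambda,\widehat K_D)$. Therefore $G_N(r_N)\to J_B$. By (11), it suffices to approximate $r_N$ in $L^2$.

### D.1 Two hidden layers

Choose an odd quantizer $\chi$ that is constant on each of finitely many intervals partitioning $\mathbb R$. Require $|\chi(w)|\le|w|$ and $\mathbb E(\chi(w)-w)^2\le\eta^2$ for standard normal $w$. Put $f_i^*=a_ig(Z_i)$. In this subsection, $f_i$ denotes the same quantity after applying $\chi$ to every weight. It is bounded by a constant $B_\chi$.

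Partition the second-layer neurons into $n=O(\sqrt N)$ blocks of size at most $\sqrt N/(2B_\chi)$. For each block $\mathcal B$, put $Y_{\mathcal B}=N^{-1/2}\sum_{i\in\mathcal B}f_i$, and define

$$q=\prod_{\mathcal B}(1+Y_{\mathcal B}).$$

We have $|Y_{\mathcal B}|\le1/2$. Under the prior and given $W_1$, these variables are independent and centered. Thus $q$ is a density.

**Component count.** Each factor is an average of nonnegative terms:

$$1+Y_{\mathcal B}=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\Big(1+\frac{|\mathcal B|f_i}{\sqrt N}\Big).$$

Expanding the product selects one neuron per block, in at most $N^n$ ways. Each resulting term depends only on the quantization intervals of $Nd_0+n(N+1)$ weights. Conditioning the prior on those intervals gives a scalar product. Hence $q\in\mathcal S_{N,L}$ with $\log L=O(N^{3/2})$.

**Accuracy.** All expectations here are under the prior. We have

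$$\mathbb E[(1+Y_{\mathcal B})^4\mid W_1]\le1+11\,\mathbb E[Y_{\mathcal B}^2\mid W_1]\le1+11\|\lambda\|_1^2|\mathcal B|/N.$$

Thus $\|q\|_4$ is bounded uniformly in both $N$ and $\chi$.

For fixed $\chi$, $\mathbb EY_{\mathcal B}^4=O(1/N)$. It follows that $\sum|Y_{\mathcal B}|^3=o_P(1)$ and $\sum Y_{\mathcal B}^2=\mathbb E[f_1^2\mid W_1]+o_P(1)$. Therefore

$$\log q=N^{-1/2}\sum_if_i-\tfrac12\mathbb E[f_1^2\mid W_1]+o_P(1).$$

The same formula holds for $\log r_N$, with $f_i^*$ in place of $f_i$.

The quantization errors of the weights are independent and centered, and $\varphi$ is bounded and Lipschitz. Hence $\|f_i-f_i^*\|_2\le C\eta$. These differences are orthogonal across $i$, since each is odd in its own $a_i$. So $\log q-\log r_N$ is $o_P(1)$ plus a term of $L^1$ norm at most $C\eta$.

Outside an event of probability at most $C\sqrt\eta+o(1)$, we now have $|q-r_N|\le\sqrt\eta\max(q,r_N)$. The $L^4$ bounds control the remaining event. Thus $\limsup_N\|q-r_N\|_2\to0$ as $\eta\to0$. This completes Theorem 2. □

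### D.2 Extrapolation from weakly correlated networks

Let $\theta$ collect the hidden weights, and put $\mathbf g(\theta)=X_D\lambda\in\mathbb R^N$. For $\rho$-correlated $\theta,\theta'$, Lemma 4 gives

$$N^{-1}\langle\mathbf g(\theta),\mathbf g(\theta')\rangle=\Psi(\rho)+\text{an error of sub-Gaussian norm at most }C/\sqrt N,\tag{15}$$

where $\Psi$ is continuous and $\Psi(1)=A$.

By the Hermite expansion, the expectation of the left side is a power series in $\rho$. Its coefficients are nonnegative and have sum at most $\|\lambda\|_1^2$. Take a subsequence along which every coefficient converges. Dominated convergence for $\rho<1$, followed by continuity at $1$, gives

$$\Psi(\rho)=\sum_{n\ge0}A_n\rho^n,\qquad A_n\ge0,\qquad\sum_nA_n=A.$$

**Construction.** Fix $k\ge1$. Put $\kappa=N^{-1/(6k)}$ and $\rho_j=j\kappa$ for $0\le j\le k$. The Lagrange coefficients

$$c_j=\prod_{i\ne j}\frac{1-\rho_i}{\rho_j-\rho_i}$$

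are $O(\kappa^{-k})$. The numbers $\pi_n=\sum_jc_j\rho_j^n$ equal $1$ for $n\le k$, and are $O(\kappa)$ uniformly over $n>k$.

Draw $\theta$ and $\theta_0^0,\dots,\theta_k^0$ independently from the prior. Set

$$\theta_j=\rho_j\theta+\sqrt{1-\rho_j^2}\,\theta_j^0,\qquad\widehat{\mathbf g}=\sum_jc_j\,\mathbf g(\theta_j),$$

and then draw $a\sim\mathcal N(\widehat{\mathbf g}/\sqrt N,I)$. Let $q$ be the density of $(\theta,a)$. Given the label $\xi=(\theta_0,\dots,\theta_k)$, all weights are independent Gaussians.

**Component cost.** Given $\xi$, a hidden weight has law $\mathcal N(\mu,1-R^2)$, where $\mu\sim\mathcal N(0,R^2)$ and

$$\frac1{1-R^2}=1+\sum_j\frac{\rho_j^2}{1-\rho_j^2}=1+O(\kappa^2).$$

A Gaussian integral shows that the expected squared norm of its density is $1/(1-R^2)$. These squared norms are independent across the $O(N^2)$ hidden weights. The readout density has squared norm $e^{\|\widehat{\mathbf g}\|^2/N}\le e^{C\kappa^{-2k}}$. Thus

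$$\log\mathbb E\|q_\xi\|_2^2=O(\kappa^2N^2+\kappa^{-2k})=O\big(N^{2-1/(3k)}\big).\tag{16}$$

**Accuracy.** Let $\widehat{\mathbf g}'$ be an independent copy of $\widehat{\mathbf g}$ given $\theta$, and write $\mathbf g=\mathbf g(\theta)$. Integrating out the readout gives

$$\|q-r_N\|_2^2=\mathbb Ee^{\langle\widehat{\mathbf g},\widehat{\mathbf g}'\rangle/N}-2\,\mathbb Ee^{\langle\widehat{\mathbf g},\mathbf g\rangle/N}+\mathbb Ee^{\|\mathbf g\|^2/N}.$$

The networks $\theta_i$ and $\theta_j'$ are $\rho_i\rho_j$-correlated. By (15), the three exponents equal

$$\sum_nA_n\pi_n^2,\qquad\sum_nA_n\pi_n,\qquad A,$$

up to errors of sub-Gaussian norm $O(\kappa^{-2k}N^{-1/2})=O(N^{-1/6})$. The exponential of each error has expectation tending to one. Consequently

$$\lim_N\|q-r_N\|_2^2=e^A-\exp\Big(\sum_{n\le k}A_n\Big),$$

and the right side tends to zero as $k\to\infty$.

Given $\epsilon>0$, use (11) to choose $k$ with $\limsup_NG_N(q)\le J_B+\epsilon/2$. Lemma 7 and (16) then prove Theorem 3(a), for any $\delta<1/(3k)$. □
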